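\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks[4]

\title{On the Asymptotic Capacity of One-Round Privacy-preserving Data Collection with Incomplete Uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the epidemiological data collection problem of Cheng, Liu and Kang, $K$ users store their data on $N$ servers, any $E$ of which must learn nothing, and a collector privately downloads one linear statistic and nothing else. The asymptotic capacity is $(N-E-1)/N$. We study the problem when up to $B\ge1$ uploads may reach only some of the servers. There is one round of queries, the servers share randomness but do not communicate, and a scheme is free to count or to discard each incomplete report. For fixed $E\ge 1$ and $B$, we prove that the capacity as $K\to\infty$ is zero when $N\le 2E$, and is exactly $\frac{E}{(2E+1)(BE+1)}$ when $N=2E+1$. No number of servers raises it above $\frac1{2E+2}$, while $\frac1{2E+3}$ is achievable when $B=1$ and $N\ge 2E+3$. If the decision to count a report depends only on the servers which that report reached, then using more than $2E+1$ servers gains at most a factor $6\log_2(B+1)$. The exact value for $N\ge 2E+2$ is left open.
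\end{abstract}

\begin{IEEEkeywords}
secure multiparty computation, epidemiological data collection, incomplete uploads, asymptotic capacity
\end{IEEEkeywords}

\section{Introduction}
Epidemic models are fitted to reports from many mobile devices, and the owners of these devices expect their reports to stay confidential. Cheng, Liu and Kang \cite{CLK} gave an information theoretic model of this task. Each of $K$ users secret-shares a report among $N$ servers, securely against any $E$ of them. A data collector later obtains one linear combination of the reports, without showing its coefficients to any server. Building on cross subspace alignment \cite{JSJ}, they found that the best download rate as $K\to\infty$ is $(N-E-1)/N$, which tends to one as servers are added. They describe a population of users that changes over time, and a collector who may query at any moment. In such a system a device can go offline, or a query can arrive, after a report has reached some servers and before it has reached the others. The servers then combine shares of different sets of users, and none of them knows which reports the others hold. The model of \cite{CLK} assumes that this does not happen.

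Earlier work deals with missing data mainly through coordination or prior knowledge. In secure aggregation with dropouts, the surviving users are announced before a second round \cite{ZS}. In Prio \cite{Prio}, and in hierarchical secure aggregation over straggling links \cite{LCKL}, the servers exchange messages. Private retrieval and computation have been studied with each message stored on a subset of the servers, but the subsets are known when the queries are designed \cite{JJ,JiaJia}. Outdated servers can be treated as Byzantine \cite{BU}, which requires that most servers agree. The closest work that we know is that of Fanti and Ramchandran \cite{FR} on private retrieval from replicated plaintext databases in which a few records are unsynchronized. Their protocol first locates these records and then retrieves.

In this paper we keep the single round and the non-communicating servers of \cite{CLK}, and ask how far its result extends when at most $B$ uploads are incomplete. For $E\ge1$, one such upload already changes the answer. A positive asymptotic rate now requires $N\ge 2E+1$, and the rate no longer tends to one as $N$ grows. We find the asymptotic capacity exactly for $N\le 2E+1$ and bound it for all larger $N$. Our schemes use randomness shared by the servers. Our converses allow such randomness, and they cover nonlinear schemes with unlimited storage.

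\section{System Model}
There are $K$ users, $N$ servers and one data collector. We fix a prime power $q$ and integers $1\le E<N$ and $1\le B<K$, and write $[K]=\{1,\dots,K\}$. All random variables take finitely many values, and entropies are in $q$-ary units.

In \emph{the upload phase}, User $k$ holds a message $W_k$, uniform on $GF_q^L$, and private randomness $Z_k$. We write $X_k=(W_k,Z_k)$. The user prepares for Server $n$ a share $D_{k,n}$, which is a function of $X_k$. As in symmetric private information retrieval \cite{SPIR}, the servers hold common randomness $S$. The collector holds randomness $Z'$. The variables $X_1,\dots,X_K,S,Z'$ are independent. \emph{The privacy of the users against $E$ servers} is the constraint
\begin{align}
I(D_{[K],\cE};W_{[K]})=0,\qquad \forall \cE\subseteq[N],\ |\cE|\le E. \label{sec}
\end{align}

The shares of User $k$ are delivered only to a set $\cN_k\subseteq[N]$ of servers. The user is \emph{complete} if $\cN_k=[N]$ and \emph{incomplete} otherwise. A \emph{pattern} is a tuple $\pi=(\cN_1,\dots,\cN_K)$ with at most $B$ incomplete users. It does not depend on any of the random variables. Server $n$ knows only its own \emph{arrival set} $\cK_n(\pi)=\{k:n\in\cN_k\}$.

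In \emph{the computation phase}, the collector chooses a nonzero $\f\in GF_q^K$. Without knowing $\pi$, it sends Server $n$ a query $Q_n^\f$, which is a function of $(\f,Z')$. A server with arrival set $\cK$ returns
\begin{align}
A_n^\f(\cK)=a_n(Q_n^\f,\cK,D_{\cK,n},S) \label{ans}
\end{align}
for a fixed function $a_n$. We write $A^\f(\pi)=(A_n^\f(\cK_n(\pi)))_{n\in[N]}$ for all the answers under $\pi$. The servers also report their arrival sets, so the collector knows $\pi$ when it decodes. These $NK$ bits are negligible as $L\to\infty$ and are not charged.

A scheme includes a \emph{counting rule}, which assigns to each pattern a set $\cU(\pi)\subseteq[K]$ containing every complete user. The users in $\cU(\pi)$ are \emph{counted}, and the desired statistic is
\begin{align}
W^\f(\pi)=\sum_{k\in\cU(\pi)}f_kW_k .
\end{align}
The designer may treat the incomplete users in any way. We call the rule \emph{individual} if, for each $k$, whether User $k$ is counted depends only on $\cN_k$.

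Three more constraints are imposed. First, the collector decodes $W^\f(\pi)$ from $(A^\f(\pi),\pi,\f,Z')$. Let $P_e$ be the largest error probability over all $\f$ and $\pi$. When $P_e\to0$, Fano's inequality gives \emph{the decodability constraint}
\begin{align}
H(W^\f(\pi)\mid A^\f(\pi),Z')=o(L),\qquad\forall \f,\pi. \label{dec}
\end{align}
Second, \emph{the privacy of the users against the collector} is
\begin{align}
I(W_{[K]};A^\f(\pi),Z'\mid W^\f(\pi))=0,\qquad\forall \f,\pi. \label{sym}
\end{align}
Third, \emph{the privacy of the collector against each server} is
\begin{align}
Q_n^\f\sim Q_n^{\f'},\qquad\forall n\in[N],\ \forall\f,\f'\ne\mathbf 0. \label{priv}
\end{align}
Since $Z'$ is independent of $(X_{[K]},S)$, this hides $\f$ even from a server that knows all the messages.

The rate of a scheme is
\begin{align}
R=\frac{L}{\max_{\f,\pi}\sum_{n=1}^N H\big(A_n^\f(\cK_n(\pi))\big)} .
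\end{align}
A rate is achievable if some sequence of schemes satisfying (\ref{sec}), (\ref{sym}) and (\ref{priv}) has at least that rate, with $L\to\infty$ and $P_e\to0$. Let $C_K$ be the supremum of the achievable rates. It is nonincreasing in $K$, because the servers can use $S$ to simulate an additional complete user whose coefficient is zero. The \emph{asymptotic capacity} is $C=\lim_{K\to\infty}C_K$, with $q,N,E,B$ fixed. We define $C^{\rm ind}\le C$ in the same way, allowing only individual rules.

Setting $B=0$ gives the problem of \cite{CLK}, since one user can then upload $S$.

\section{Main Results}
The following results hold for every $q$ and all $E\ge1$ and $B\ge 1$. Let
\begin{align}
R_0=\frac{E}{(2E+1)(BE+1)} .
\end{align}

\begin{Theo}\label{T1}
The asymptotic capacity of one-round data collection with at most $B$ incomplete uploads satisfies
\begin{align}
C=C^{\rm ind}=\begin{cases}R_0,&\text{if }N=2E+1,\\ 0,&\text{if }N\le 2E.\end{cases}
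\end{align}
\end{Theo}

\begin{Theo}\label{T2}
For every $N\ge 2E+1$,
\begin{align}
R_0\le C^{\rm ind}\le C\le\frac{1}{\max\{2E+2,\ \lfloor B/N\rfloor+1\}} .
\end{align}
If $B=1$ and $N\ge 2E+3$, then also $C^{\rm ind}\ge\frac1{2E+3}$.
\end{Theo}

\begin{Theo}\label{T3}
Let $\kappa=\lfloor\log_2(B+1)\rfloor$. For every $N\ge 2E+1$, the asymptotic capacity with individual counting rules satisfies
\begin{align}
R_0\le C^{\rm ind}\le\frac1{\max\{B,\ (E+1)(2^\kappa-1)/\kappa\}}\le 6\kappa R_0 .
\end{align}
\end{Theo}

For $N=2E+1$, the converse of Theorem \ref{T1} is proved in Section \ref{S4} and its achievability in Section \ref{S5}. Section \ref{S6} treats $N\le 2E$. Theorems \ref{T2} and \ref{T3} are proved in Sections \ref{S7} and \ref{S8}.

\begin{Remark}
At $N=2E+1$, the optimal download per server is $L/E+BL$. The first term is the cost found in \cite{CLK}. Each incomplete upload to be tolerated therefore costs every server one whole message. For example, with $N=3$ and $E=1$ the asymptotic capacity falls from $\frac13$ to $\frac1{3(B+1)}$. With $N=100$ and $E=1$, a single incomplete upload lowers it from $0.98$ to a value between $\frac15$ and $\frac14$.
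\end{Remark}

\begin{Remark}
The restriction to one round is essential. If the collector could first learn $\pi$, it would tell the servers to use only the complete users, and the rate $(N-E-1)/N$ would be restored. The theorems measure how much this agreement step is worth.
\end{Remark}

\section{Proof of Theorem \ref{T1}: Converse when $N=2E+1$}\label{S4}
The conventions and lemmas of this section hold for every $N$, and are used in all the converse proofs. Fix $K$, an achievable rate $1/\lambda>0$, and a sequence of schemes achieving it. There are finitely many counting rules, so we pass to a subsequence on which the rule is constant. Terms $o(L)$ may depend on $K$. \emph{In the converse proofs, every entropy and mutual information is conditioned on $Z'$, and we omit $Z'$ from the notation.} In particular, the queries are known.

Let $\one$ be the all-ones coefficient vector. We write $A_n^\f=A_n^\f([K])$ for the answer of a server that has received every upload, and $A_\cJ^\f=(A_n^\f)_{n\in\cJ}$. By (\ref{sec}) and the independence of the users,
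\begin{align}
H(W_\Delta\mid D_{[K],\cE},X_{[K]\setminus\Delta},S)=|\Delta|L,\qquad\forall\Delta\subseteq[K],\ |\cE|\le E. \label{ind}
\end{align}

The first lemma allows us to change $\f$ in any expression that involves only one answer.

\begin{Lem}\label{L1}
If $V$ is a function of $(X_{[K]},S)$, then $H(A_n^\f(\cK)\mid V)$ does not depend on $\f$.
\end{Lem}
\begin{IEEEproof}
Since $Z'$ is independent of $(X_{[K]},S)$, this entropy equals
\[
\sum_{y}\Pr\{Q_n^\f=y\}\,H\big(a_n(y,\cK,D_{\cK,n},S)\mid V\big).
\]
The claim follows from (\ref{priv}).
\end{IEEEproof}

We may therefore put $h_n=H(A_n^\f)$. The pattern in which all users are complete gives
\begin{align}
\sum_{n=1}^N h_n\le\lambda L. \label{tot}
\end{align}

The next lemma limits the freedom of the counting rule. A report that reached at most $E$ servers is never counted, and a report that missed at most $E$ servers is nearly always counted.

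\begin{Lem}\label{L2}
(a) If $|\cN_k|\le E$, then $k\notin\cU(\pi)$.

(b) Let $\pi$ have at most $B-1$ incomplete users, and let $|\cE|\le E$. For a complete user $k$, let $\pi_k$ be obtained from $\pi$ by replacing $\cN_k$ with $[N]\setminus\cE$. Then $k\notin\cU(\pi_k)$ for at most $\lambda$ complete users $k$.
\end{Lem}
\begin{IEEEproof}
(a) The answers are functions of $(D_{k,\cN_k},X_{[K]\setminus\{k\}},S)$. If $k$ were counted, (\ref{ind}) would give $H(W^\one(\pi)\mid A^\one(\pi))=L$, contradicting (\ref{dec}).

(b) Let $\cT$ be the set of complete users $k$ with $k\notin\cU(\pi_k)$. Let $\cI$ be the set of incomplete users of $\pi$, and put $V=(D_{[K],\cE},X_\cI,S)$. A server outside $\cE$ has the same arrival set under $\pi$ and $\pi_k$. A server in $\cE$ gives an answer that is a function of $V$, whatever its arrival set. Hence $A^\one(\pi_k)$ is a function of $(A^\one(\pi),V)$ for every $k\in\cT$. For such $k$, the difference $W^\one(\pi)-W^\one(\pi_k)$ is $W_k$ plus a function of $X_\cI$. So (\ref{dec}) gives $H(W_\cT\mid A^\one(\pi),V)=o(L)$, and
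\begin{align}
|\cT|L=H(W_\cT\mid V)\le H(A^\one(\pi))+o(L)\le\lambda L+o(L),
\end{align}
where the equality follows from (\ref{ind}). Letting $L\to\infty$ gives $|\cT|\le\lambda$.
\end{IEEEproof}

For $k\in\Delta\subseteq[K]$ with $|\Delta|\le B$, and for $\cG\subseteq\cP\subseteq[N]$, let $\pi(\Delta,k,\cP,\cG)$ be the pattern in which User $k$ reaches $\cP$, the other users of $\Delta$ reach $\cG$, and all remaining users are complete. The servers in $\cG$ receive everything, so they cannot tell which member of $\Delta$ plays the role of $k$. The following lemma shows that their answers must provide for all of them.

\begin{Lem}\label{L3}
Let $|\Delta|\le B$, $\cG\subseteq\cP$ and $|\cP\setminus\cG|=E$. Suppose that, for each $k\in\Delta$, User $k$ is counted in $\pi(\Delta,k,\cP,\cG)$ and no other member of $\Delta$ is. Then
\begin{align}
H(A^\one_\cG\mid X_{[K]\setminus\Delta},D_{\Delta,\cP\setminus\cG},S)\ge|\Delta|L-o(L).
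\end{align}
\end{Lem}
\begin{IEEEproof}
Let $V=(X_{[K]\setminus\Delta},D_{\Delta,\cP\setminus\cG},S)$. Under $\pi(\Delta,k,\cP,\cG)$ with $\f=\one$, the servers in $\cG$ send $A_\cG^\one$, and all other answers are functions of $V$. The statistic is $W_k$ plus a function of $V$. Applying (\ref{dec}) for each $k\in\Delta$ gives $H(W_\Delta\mid A_\cG^\one,V)=o(L)$. Hence
\[
H(A_\cG^\one\mid V)\ge I(W_\Delta;A_\cG^\one\mid V)=|\Delta|L-o(L),
\]
where we used (\ref{ind}).
\end{IEEEproof}

The last lemma shows that this part of the download is additional to the part that carries the statistic. When the users in $\Delta$ reach only a set $\cJ$ of servers, their contributions act as noise that the other servers cannot cancel.

\begin{Lem}\label{L4}
Let $|\Delta|\le B$ and $|\cP|=E+1$. Suppose that User $k$ is counted in $\pi(\Delta,k,\cP,\{n\})$ for all $k\in\Delta$ and $n\in\cP$. Then every $\cJ\subseteq[N]$ with $|\cJ|=N-E-1$ and $|\cJ\cap\cP|=E$ satisfies
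\begin{align}
\sum_{n\in\cJ}h_n\ge\Big(E|\Delta|+1-\frac{\lambda}{K-B}\Big)L-o(L).
\end{align}
\end{Lem}
\begin{IEEEproof}
Write $[N]\setminus\cJ=\cE\cup\{m\}$ with $|\cE|=E$. Put $\cK=[K]\setminus\Delta$ and $V=(D_{\cK,\cE},S)$. By (\ref{ind}), the messages are independent and uniform given $V$, so
\[
\sum_{i\in\cK}I(W_i;A_m^\one(\cK)\mid V)\le I(W_\cK;A_m^\one(\cK)\mid V)\le\lambda L .
\]
Choose $i\in\cK$ whose term is at most $\lambda L/(K-B)$, and let $\f$ be the $i$-th unit vector. By Lemma \ref{L1},
\begin{align}
I(W_i;A_m^\f(\cK)\mid V)\le\frac{\lambda L}{K-B}. \label{one}
\end{align}

Consider the pattern in which the users in $\Delta$ reach exactly $\cJ$ and all others are complete. The statistic is $W_i$, whatever the counting rule. The servers in $\cJ$ send $A_\cJ^\f$, Server $m$ sends $A_m^\f(\cK)$, and the answers from $\cE$ are functions of $V$. Thus
\begin{align}
L-o(L)&\le I(W_i;A_m^\f(\cK),A_\cJ^\f\mid V)\label{c1}\\
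&\le\frac{\lambda L}{K-B}+I(W_i;A_\cJ^\f\mid A_m^\f(\cK),V)\label{c2}\\
&\le\frac{\lambda L}{K-B}+I(X_\cK,S;A_\cJ^\f)\label{c3}\\
&\le\frac{\lambda L}{K-B}+\sum_{n\in\cJ}h_n-H(A_\cJ^\f\mid X_\cK,S),\label{c4}
\end{align}
where (\ref{c1}) follows from (\ref{dec}) and (\ref{ind}), (\ref{c2}) from the chain rule and (\ref{one}), and (\ref{c3}) from the fact that $(W_i,A_m^\f(\cK),V)$ is a function of $(X_\cK,S)$. For the last term of (\ref{c4}),
\begin{align}
H(A_\cJ^\f\mid X_\cK,S)&\ge\sum_{n\in\cJ\cap\cP}H(A_n^\f\mid X_\cK,D_{\Delta,\cP\setminus\{n\}},S)\label{c5}\\
&=\sum_{n\in\cJ\cap\cP}H(A_n^\one\mid X_\cK,D_{\Delta,\cP\setminus\{n\}},S)\label{c6}\\
&\ge E|\Delta|L-o(L).\label{c7}
\end{align}
Here (\ref{c5}) follows from the chain rule for $A^\f_{\cJ\cap\cP}$, because the conditioning in the $n$-th term determines the answers of all servers in $\cP\setminus\{n\}$. Equality (\ref{c6}) is Lemma \ref{L1}. Inequality (\ref{c7}) is Lemma \ref{L3} with $\cG=\{n\}$, which applies because users that reach only Server $n$ are not counted, by Lemma \ref{L2}(a). Combining (\ref{c4}) and (\ref{c7}) proves the lemma.
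\end{IEEEproof}

Now let $N=2E+1$, and suppose that $K-B+1>BN2^N\lambda$. Draw distinct users $k_1,\dots,k_B$ uniformly at random, and let $\Delta$ be the set they form. Fix $b\in[B]$, a set $\cP$ of size $E+1$, and $n\in\cP$, and condition on all the drawn users except $k_b$. Apply Lemma \ref{L2}(b) to the pattern in which these $B-1$ users reach only Server $n$, with the set $\cE=[N]\setminus\cP$ of size $E$. It shows that $k_b$ fails to be counted in $\pi(\Delta,k_b,\cP,\{n\})$ with probability at most $\lambda/(K-B+1)$. There are at most $BN2^N$ triples $(b,\cP,n)$. By the union bound, some $\Delta$ of size $B$ satisfies the hypothesis of Lemma \ref{L4} for every $\cP$ of size $E+1$.

Every set $\cJ$ of $E=N-E-1$ servers lies in such a $\cP$. Averaging Lemma \ref{L4} over all these $\cJ$, using (\ref{tot}), and letting $L\to\infty$, we obtain
\[
\frac EN\,\lambda\ge BE+1-\frac\lambda{K-B}.
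\]
If instead $K-B+1\le BN2^N\lambda$, then $1/\lambda\le BN2^N/(K-B+1)$. Therefore
\begin{align}
C_K\le\max\left\{\frac{BN2^N}{K-B+1},\ \frac1{BE+1}\Big(\frac EN+\frac1{K-B}\Big)\right\},
\end{align}
and letting $K\to\infty$ gives $C\le R_0$.

\section{Proof of Theorem \ref{T1}: Achievability when $N=2E+1$}\label{S5}
We give a zero-error scheme of rate $R_0$ for every $K$. Its shares and queries are those of the cross subspace alignment scheme in \cite{JSJ,CLK}. We add check symbols from which the collector recovers the shares on which the servers disagree. Recovering a small difference from short checksums is the idea of set reconciliation \cite{MTZ}. Here the checks are masked so that they expose at most $E$ shares of any user.

Let $\F=GF_{q^r}$ with $q^r>KE+N+E$, and let $L=Er$. We regard $W_k$ as $(W_k^1,\dots,W_k^E)\in\F^E$, which respects linear combinations over $GF_q$. Fix distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_E$ of $\F$. Also fix distinct nonzero elements $\gamma_{k,l}$, $k\in[K]$, $l\in[E]$. The counting rule is the individual rule that counts User $k$ if and only if $|\cN_k|\ge E+1$.

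In the upload phase, User $k$ uses Shamir's scheme \cite{Shamir}. For each $l$ it independently draws a uniform polynomial $s_{k,l}$ of degree at most $E$ with $s_{k,l}(\beta_l)=W_k^l$, and it sets $D_{k,n}=(s_{k,l}(\alpha_n))_{l\in[E]}$. The common randomness consists of independent uniform polynomials $\mu_0,\dots,\mu_{BE}$ of degree at most $E$.

In the computation phase, the collector draws independent uniform $Z'_{k,l}\in\F$ and sends Server $n$ the symbols
\begin{align}
Q_{n,k,l}=Z'_{k,l}+\frac{f_k}{\alpha_n-\beta_l},\qquad k\in[K],\ l\in[E]. \label{query}
\end{align}
Server $n$, with arrival set $\cK_n$, returns the $BE+1$ symbols
\begin{align}
A_{n,0}&=\mu_0(\alpha_n)+\sum_{k\in\cK_n}\sum_{l}Q_{n,k,l}\,s_{k,l}(\alpha_n),\label{a0}\\
A_{n,j}&=\mu_j(\alpha_n)+\sum_{k\in\cK_n}\sum_{l}\gamma_{k,l}^{\,j-1}\,s_{k,l}(\alpha_n),\qquad j\in[BE].\label{aj}
\end{align}

Any $E$ shares of a user are uniform and independent of its message, so (\ref{sec}) holds. Each query is uniform, so (\ref{priv}) holds.

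To prove decodability, let $\cU$ be the set of counted users and $\cI$ the set of incomplete users. For $k\in\cI$, define $\mathbf e_{k,l}\in\F^N$ by
\begin{align}
\mathbf e_{k,l}(n)=\big(1_{\{n\in\cN_k\}}-1_{\{k\in\cU\}}\big)\,s_{k,l}(\alpha_n).
\end{align}
This vector is supported on $[N]\setminus\cN_k$ if $k$ is counted, and on $\cN_k$ otherwise. In both cases the set is known to the collector and has at most $E$ elements, because $N=2E+1$.

Let $\mathsf{RS}\subseteq\F^N$ be the code of evaluations at $\alpha_1,\dots,\alpha_N$ of polynomials of degree at most $E$. Let $\mathbf M$ be its $E\times N$ parity-check matrix. The code has minimum distance $E+1$, so any $E$ columns of $\mathbf M$ are independent. Put $\mathbf A_j=(A_{n,j})_{n\in[N]}$. If every server summed over $\cU$ in (\ref{aj}), the result would be a codeword. Hence
\begin{align}
\mathbf M\mathbf A_j=\sum_{k\in\cI}\sum_{l}\gamma_{k,l}^{\,j-1}\,\mathbf M\mathbf e_{k,l},\qquad j\in[BE]. \label{syn}
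\end{align}
This is a Vandermonde system of $BE$ equations in at most $BE$ unknown vectors, so it determines every $\mathbf M\mathbf e_{k,l}$. The known support then determines $\mathbf e_{k,l}$. The collector can now compute
\begin{align}
A_{n,0}-\sum_{k\in\cI}\sum_lQ_{n,k,l}\,\mathbf e_{k,l}(n)
&=\mu_0(\alpha_n)+\sum_{k\in\cU}\sum_lQ_{n,k,l}\,s_{k,l}(\alpha_n)\nonumber\\
&=\sum_{l}\frac{\sum_{k\in\cU}f_kW_k^l}{\alpha_n-\beta_l}+g(\alpha_n),\label{clean}
\end{align}
where $g$ is a polynomial of degree at most $E$ that does not depend on $n$. The last step holds because $(s_{k,l}(x)-W_k^l)/(x-\beta_l)$ is a polynomial.

We finish with the following standard fact:
\begin{quote}
$(*)$ If $\deg g\le E$, the values of $\sum_{l=1}^{\ell}y_l/(x-\beta_l)+g(x)$ at any $\ell+E+1$ distinct points other than the $\beta_l$ determine $y_1,\dots,y_\ell$.
\end{quote}
Indeed, if all these values vanish, multiplying by $\prod_l(x-\beta_l)$ gives a polynomial of degree at most $\ell+E$ with $\ell+E+1$ roots. It is therefore zero, and evaluating it at $\beta_l$ gives $y_l=0$. Applying $(*)$ to (\ref{clean}) with $\ell=E$ recovers $W^\f(\pi)$.

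It remains to prove the privacy of the users against the collector. Let $\mathbf e$ be the collection of all the $\mathbf e_{k,l}$. Given $(X_{[K]},Z')$, the masks $\mu_j$ make $\mathbf A_0,\dots,\mathbf A_{BE}$ independent and uniform on their cosets of $\mathsf{RS}$. By (\ref{syn}) and (\ref{clean}), these cosets are functions of $(W^\f(\pi),\mathbf e,Z')$. So the answers are independent of $W_{[K]}$ given this triple, and
\begin{align}
I(W_{[K]};A^\f(\pi),Z'\mid W^\f(\pi))\le I(W_{[K]};\mathbf e,Z'\mid W^\f(\pi))=0 .
\end{align}
The equality holds because $\mathbf e$ involves at most $E$ shares of each user, so that $(\mathbf e,Z')$ is independent of $W_{[K]}$.

The collector downloads $(2E+1)(BE+1)$ symbols of $\F$ and decodes $E$ symbols. Letting $r\to\infty$ shows that $C^{\rm ind}\ge R_0$.

\section{Proof of Theorem \ref{T1}: Converse when $N\le 2E$}\label{S6}
Let $\pi$ be the pattern in which all users are complete, and let $|\cE|=E$. Since $|[N]\setminus\cE|\le E$, Lemma \ref{L2}(a) shows that $k\notin\cU(\pi_k)$ for all $K$ users. Lemma \ref{L2}(b) then gives $\lambda\ge K$. Hence
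\begin{align}
C_K\le\frac1K,
\end{align}
and $C=0$. This argument uses only (\ref{sec}) and (\ref{dec}) with $\f=\one$, so it applies even when the statistic is the plain sum and is publicly known.

\section{Proof of Theorem \ref{T2}}\label{S7}
\subsection{Converse}
For a user $k$ and $\cP\subseteq[N]$, consider the pattern in which $\cN_k=\cP$ and all other users are complete. Let $\varphi_k(\cP)=1$ if $k$ is counted in this pattern, and $\varphi_k(\cP)=0$ otherwise. Call Server $n$ \emph{pivotal} for $k$ if $\varphi_k(\cP\cup\{n\})\ne\varphi_k(\cP)$ for some $\cP$. The next lemma adapts the classical bound on the size of a share \cite{KGH}.

\begin{Lem}\label{L5}
If Server $n$ is pivotal for some user, then $h_n\ge L-o(L)$.
\end{Lem}
\begin{IEEEproof}
Take $\f=\one$, with $k$ and $\cP$ as in the definition. Let $Y$ and $Y'$ be the statistics when $\cN_k=\cP\cup\{n\}$ and when $\cN_k=\cP$, respectively. In some order they are $\sum_jW_j$ and $\sum_{j\ne k}W_j$, so they are independent and uniform, since $K\ge2$. The answers $V$ of the servers other than $n$ are the same in both patterns. By (\ref{sym}) for the second pattern,
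\[
I(Y;V)\le I(Y;Y')+I(Y;V\mid Y')=0 .
\]
In the first pattern Server $n$ sends $A_n^\one$. So (\ref{dec}) gives $L=H(Y\mid V)\le h_n+o(L)$.
\end{IEEEproof}

Suppose that $K>2^N\lambda$. By Lemma \ref{L2}(b), some user $k$ has $\varphi_k([N]\setminus\cE)=1$ for all $|\cE|\le E$. Let $\cR$ be the set of servers pivotal for $k$. Then $\varphi_k(\cP)$ depends only on $\cP\cap\cR$. Together with Lemma \ref{L2}(a), this gives
\begin{align}
\varphi_k(\cP)=0\ \text{ if }|\cP\cap\cR|\le E,\qquad \varphi_k(\cP)=1\ \text{ if }|\cR\setminus\cP|\le E. \label{forced}
\end{align}
No set can satisfy both conditions, so $|\cR|\ge 2E+1$. If $|\cR|\ge 2E+2$, then Lemma \ref{L5} and (\ref{tot}) give $\lambda\ge 2E+2$.

If $|\cR|=2E+1$, choose $\cJ_0\subset\cP\subset\cR$ with $|\cJ_0|=E$ and $|\cP|=E+1$, and put $\cJ=\cJ_0\cup([N]\setminus\cR)$. By (\ref{forced}), Lemma \ref{L4} applies to $\cJ$ with $\Delta=\{k\}$. Lemma \ref{L5} applies to each of the $E+1$ servers outside $\cJ$. Adding these bounds gives $\lambda\ge 2E+2-\lambda/(K-B)$. In all cases, including $K\le 2^N\lambda$, we have
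\begin{align}
C_K\le\max\left\{\frac{2^N}K,\ \frac1{2E+2}\Big(1+\frac1{K-B}\Big)\right\},
\end{align}
and hence $C\le1/(2E+2)$.

For the other bound, let $b=\lfloor B/N\rfloor$. Choose disjoint sets $\Delta_1,\dots,\Delta_N$ of $b$ users each, and one further user $i$. Let $\pi$ be the pattern in which the users in $\Delta_n$ reach only Server $n$ and all others are complete. Write $\tilde A_n$ for the answer of Server $n$ under $\pi$ with $\f=\one$. Let $V$ consist of $S$ and of $X_j$ for all users $j$ that were not chosen. Then
\begin{align}
L-o(L)\le I(X_i;\tilde A_1,\dots,\tilde A_N\mid V)\le\sum_{n=1}^NI(X_i;\tilde A_n\mid V). \label{spread}
\end{align}
The first inequality holds because, by Lemma \ref{L2}(a), the statistic is $W_i$ plus a function of $V$. The second holds because the answers are independent given $(V,X_i)$.

We average (\ref{spread}) over uniformly random choices of $\Delta_1,\dots,\Delta_N$ and $i$. For the $n$-th term, condition on the sets $\Delta_m$, $m\ne n$, and on the set $\Delta_n\cup\{i\}$. This fixes which variables form $V$, and it fixes the arrival set of Server $n$. It leaves $i$ uniform among $b+1$ users. Their variables $X_j$ are independent given $V$, so their $b+1$ mutual informations with $\tilde A_n$ sum to at most $H(\tilde A_n)$. Since $\sum_nH(\tilde A_n)\le\lambda L$ for every choice, the average of the right side of (\ref{spread}) is at most $\lambda L/(b+1)$. Thus $\lambda\ge b+1$.

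\subsection{Achievability}
The rate $R_0$ is obtained by running the scheme of Section \ref{S5} on $2E+1$ servers and ignoring the rest.

Now let $B=1$, and use exactly $2E+3$ servers. Take the shares and queries of Section \ref{S5} with a single index $l=1$, so that a message is one symbol of $\F$. For each possible arrival set $\cK$, the common randomness contains an independent uniform polynomial $\mu_\cK$ of degree at most $E$. Server $n$ sends only the symbol (\ref{a0}), with $\mu_{\cK_n}$ in place of $\mu_0$. A user is counted if it reached at least $E+2$ of these servers.

At most two arrival sets occur, and the one held by at least $E+2$ servers is $\cU(\pi)$. As in (\ref{clean}), these servers send the values of $W^\f(\pi)/(x-\beta_1)+g(x)$, so $(*)$ gives decodability. The polynomial $g$ is uniform given $(X_{[K]},Z')$. The remaining answers number at most $E+1$ and are masked by an independent polynomial, so they are uniform and independent of $(X_{[K]},Z',g)$. This proves (\ref{sym}). Constraints (\ref{sec}) and (\ref{priv}) hold as before, and the rate is $1/(2E+3)$.

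\begin{Remark}
The bound $1/(2E+2)$ is caused by the privacy of the users against the collector, which costs nothing asymptotically when $B=0$ \cite{JSJ,CLK}. Suppose that (\ref{sym}) is dropped, $B=1$, and $N\ge 2E+3$ is odd. Use messages of $\ell=(N+1)/2-E-1$ symbols, and let every server send only (\ref{a0}). A majority of the servers have the same arrival set, and by $(*)$ their answers suffice. The rate $\ell/N$ tends to $1/2$ as $N$ grows.
\end{Remark}

\section{Proof of Theorem \ref{T3}}\label{S8}
The lower bound is part of Theorem \ref{T2}. For the converse, let the rule be individual, so that User $k$ is counted exactly when $\varphi_k(\cN_k)=1$. Since $\varphi_k([N])=1$, each user has an inclusion-minimal set on which $\varphi_k=1$. If $K\ge B2^N$, there is a set $\Delta$ of $B$ users with a common minimal set $\cP$. Each of these users is counted when it reaches exactly $\cP$, and is not counted when it reaches a proper subset of $\cP$. By Lemma \ref{L2}(a), $|\cP|\ge E+1$. Lemma \ref{L3}, with any $\cG\subset\cP$ such that $|\cP\setminus\cG|=E$, and (\ref{tot}) give
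\begin{align}
\lambda\ge B. \label{lamB}
\end{align}

The following lemma shows that two answers from each of $\kappa$ servers can be combined into $2^\kappa$ different statistics. Indexing by the subsets of a set of logarithmic size is a device from Csirmaz's bound for secret sharing \cite{Csirmaz}.

\begin{Lem}\label{L6}
Every $\cG\subseteq\cP$ with $|\cG|=\kappa$ satisfies $\sum_{n\in\cG}h_n\ge(2^\kappa-1)L-o(L)$.
\end{Lem}
\begin{IEEEproof}
Since $2^\kappa-1\le B$, we can assign a distinct user $k_\cT\in\Delta$ to each nonempty $\cT\subseteq\cG$. Let $\Delta'$ be the set of these users. For $\cM\subseteq\cG$, let $\pi_\cM$ be the pattern in which $k_\cT$ reaches $\cP\setminus(\cT\setminus\cM)$ and all users outside $\Delta'$ are complete. User $k_\cT$ is counted exactly when $\cT\subseteq\cM$. Hence
\begin{align}
W^\one(\pi_\cM)=\sum_{j\notin\Delta'}W_j+\sum_{\emptyset\ne\cT\subseteq\cM}W_{k_\cT}.
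\end{align}
By induction on $|\cT|$, these $2^\kappa$ statistics determine every $W_{k_\cT}$.

Under $\pi_\cM$, a server in $\cM$ has arrival set $[K]$, and every other server has the same arrival set as under $\pi_\emptyset$. So each $A^\one(\pi_\cM)$ is a function of $(A^\one(\pi_\emptyset),A^\one_\cG)$, and (\ref{dec}) gives
\begin{align}
H(W_{\Delta'}\mid A^\one(\pi_\emptyset),A^\one_\cG)=o(L). \label{all}
\end{align}
On the other hand, $W^\one(\pi_\emptyset)$ is independent of $W_{\Delta'}$, so (\ref{sym}) gives
\begin{align}
I(W_{\Delta'};A^\one(\pi_\emptyset))\le I(W_{\Delta'};W^\one(\pi_\emptyset))+I(W_{\Delta'};A^\one(\pi_\emptyset)\mid W^\one(\pi_\emptyset))=0. \label{none}
\end{align}
From (\ref{all}) and (\ref{none}),
\[
(2^\kappa-1)L=H(W_{\Delta'}\mid A^\one(\pi_\emptyset))\le H(A_\cG^\one)+o(L)\le\sum_{n\in\cG}h_n+o(L),
\]
as claimed.
\end{IEEEproof}

If $|\cP|\ge\kappa$, averaging Lemma \ref{L6} over $\cG$ and using (\ref{tot}) gives
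\[
\lambda\ge\frac{|\cP|(2^\kappa-1)}{\kappa}\ge\frac{(E+1)(2^\kappa-1)}\kappa .
\]
If $|\cP|<\kappa$, then $E+1<\kappa$, so the last expression is less than $B$, and the same bound follows from (\ref{lamB}). Finally, $2^{\kappa+1}\ge B+2$ gives $2^\kappa-1\ge B/2$, and
\[
\frac1{R_0}=(2E+1)\Big(B+\frac1E\Big)\le\Big(2+\frac1E\Big)(E+1)B\le 3(E+1)B .
\]
Therefore
\[
\frac{\kappa}{(E+1)(2^\kappa-1)}\le\frac{2\kappa}{(E+1)B}\le 6\kappa R_0,
\]
which completes the proof.

\section{Conclusion}
We have studied one-round privacy-preserving data collection with $E\ge1$, non-communicating servers that share randomness, and at most $B\ge1$ incomplete uploads. The asymptotic capacity is positive exactly when $N\ge 2E+1$, and it equals $\frac{E}{(2E+1)(BE+1)}$ at $N=2E+1$. For larger $N$ we have bounds and not the exact value. When $B=1$ and $N\ge 2E+3$, they determine the optimal download to within one message length. For individual counting rules, they determine it to within a factor $6\log_2(B+1)$, uniformly in $N$ and $E$. We do not know whether this factor can be made constant, or whether the bound of Theorem \ref{T3} holds for arbitrary counting rules.

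\begin{thebibliography}{99}
\bibitem{CLK} J. Cheng, N. Liu, and W. Kang, ``On the asymptotic capacity of information theoretical privacy-preserving epidemiological data collection,'' arXiv:2212.05914, 2022. Journal version in \emph{Entropy}, 2023.
\bibitem{JSJ} Z. Jia, H. Sun, and S. A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 9, pp. 5783--5798, 2019.
\bibitem{ZS} Y. Zhao and H. Sun, ``Information theoretic secure aggregation with user dropouts,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 1124--1129.
\bibitem{Prio} H. Corrigan-Gibbs and D. Boneh, ``Prio: Private, robust, and scalable computation of aggregate statistics,'' in \emph{Proc. USENIX NSDI}, 2017.
\bibitem{LCKL} Q. Lu, J. Cheng, W. Kang, and N. Liu, ``Capacity of hierarchical secure coded gradient aggregation with straggling communication links,'' arXiv preprint, 2024.
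\bibitem{JJ} Z. Jia and S. A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph-based replicated storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 10, pp. 6280--6296, 2020.
\bibitem{JiaJia} H. Jia and Z. Jia, ``The asymptotic capacity of $X$-secure $T$-private linear computation with graph based replicated storage,'' arXiv:2308.06817, 2023.
\bibitem{BU} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 2, pp. 1206--1219, 2019.
\bibitem{FR} G. Fanti and K. Ramchandran, ``Efficient private information retrieval over unsynchronized databases,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 9, no. 7, pp. 1229--1239, 2015.
\bibitem{SPIR} H. Sun and S. A. Jafar, ``The capacity of symmetric private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, pp. 322--329, 2019.
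\bibitem{MTZ} Y. Minsky, A. Trachtenberg, and R. Zippel, ``Set reconciliation with nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 9, pp. 2213--2218, 2003.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, no. 11, pp. 612--613, 1979.
\bibitem{KGH} E. D. Karnin, J. W. Greene, and M. E. Hellman, ``On secret sharing systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 1, pp. 35--41, 1983.
\bibitem{Csirmaz} L. Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol. 10, no. 4, pp. 223--231, 1997.
\end{thebibliography}

\end{document}
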